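# Attaining the Modulus Bound with One Hyperplane

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A linear functional $T(F)$ is to be estimated from $n$ independent observations on a member $F$ of a convex class of densities. Donoho and Liu proved that the minimax risk, for any well-behaved loss $l$, is of order $l(b(n^{-1/2}))$. Here $b$ is the Hellinger modulus of $T$, which they assumed to be Hölderian.

We prove this theorem in about a page. Squared Hellinger distance is at most three times the amount by which the $L_1$ norm of $(f+g)+i(f-g)$ exceeds 2. One separating hyperplane replaces that norm by a linear functional, and the imaginary part of the resulting kernel gives the estimator. The proof needs no compactness and no Hölder condition. It holds at every sample size, and the same estimator serves for every well-behaved loss.

A second use of separation recovers Donoho and Liu's comparison of the modulus with their testing bound, with the same constants.

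*Key words and phrases:* Modulus of continuity, Hellinger distance, linear functionals, affine estimators, Hahn–Banach theorem.

*AMS subject classification:* Primary 62G20. Secondary 62G05, 62C20.

## 1. Introduction

We observe a sample $X_1,\dots,X_n$ from a distribution $F$ in a known class $\mathbf F$, and we wish to estimate a real number $T(F)$. The members $F,G,\dots$ of $\mathbf F$ have densities $f,g,\dots$ with respect to a $\sigma$-finite measure $\mu$. Write $H^2(F,G)=\int(\sqrt f-\sqrt g)^2\,d\mu$, and put

$$
b(\epsilon)=\sup\{|T(F)-T(G)| : F,G\in\mathbf F,\ H(F,G)\le\epsilon\},\qquad b_n=b(n^{-1/2}). \tag{1.1}
$$

Donoho and Liu (1991), cited below as [DL], showed that $b_n$ is the optimal rate when $\mathbf F$ is convex and $T$ is *linear*, meaning that $T((1-s)G+sF)=(1-s)T(G)+sT(F)$ for $0\le s\le1$. They too assume a dominating measure, in their section 2.2.

Following [DL], we call a loss $l\ge0$ *well-behaved*, with constant $a\ge1$, if it is a nondecreasing function of $|t|$ and satisfies $l(\frac32t)\le a\,l(t)$. Theorems 2.1 and 2.3 below yield the following.

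**Corollary.** *Suppose that $T$ is linear and bounded on the convex class $\mathbf F$, and that $l$ is well-behaved with constant $a$. Then for every $n\ge1$,*

$$
\frac{l(b_n)}{16a^2}\ \le\ \inf_{T_n}\sup_{F\in\mathbf F}E_F\,l(T_n-T(F))\ \le\ C_a\,l(b_n), \tag{1.2}
$$

*where $C_a<\infty$ depends only on $a$.*

This contains the main theorem of [DL], which gives the same order as $n\to\infty$ under the further hypothesis $b(\epsilon)=C\epsilon^q+o(\epsilon^q)$.

Section 2 is the whole proof. It quotes two textbook facts: the separation theorem for convex sets, and the duality between $L_1$ and $L_\infty$.

The later sections are complements. Section 3 proves the theorem on testing through which [DL] reach their result, although the Corollary no longer depends on it. Section 4 shows that the dominating measure cannot be dropped.

Three earlier proofs should be compared with ours.

* [DL] bound the errors of composite tests by a lemma of Le Cam on convex hulls of product measures. They run a binary search with minimax tests, and use the Hölder condition to sum the errors over the stages of the search.
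* Juditsky and Nemirovski (2009) apply the Sion–Kakutani theorem to a saddle function built from moment generating functions. For a compact, finite-dimensional parameter set, they obtain an affine estimator tuned to a given confidence level.
* Polyanskiy and Wu (2021) are closest to us. For squared error they remove the Hölder condition, under compactness and continuity assumptions. They majorize the bias–variance criterion using auxiliary variables, verify the hypotheses of Ky Fan's minimax theorem, evaluate the dual problem by a variational formula for $\chi^2$, and compare the $\chi^2$ and Hellinger moduli. Their constant for squared error is better than ours, and their assumptions admit some undominated models.

We owe to the last two papers the idea that convex duality should produce an estimator which is a sum over the observations. Separation in $L_1$ was used to construct tests by Kraft (1955), who credits Le Cam. The quantity $\|(f+g)+i(f-g)\|_1-2$ is a multiple of the perimeter divergence; see Österreicher (1996).

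To our knowledge, what is new is the use of this norm in the estimation problem. A norm is continuous, so no topology on $\mathbf F$ and no minimax theorem is needed. Its dual ball consists of the functions with values in the unit disk, and this bounds the bias, the variance and the range of the summands all at once. The bound on the range is what carries the result from squared error to general losses.

## 2. The Modulus Bound and its Attainment

### 2.1. The Two-Point Bound

The lower bound is Le Cam's classical argument.

**Theorem 2.1.** *If $b_n<\infty$, every estimator satisfies*

$$
\sup_{F\in\mathbf F}P_F\{|T_n-T(F)|\ge\tfrac49b_n\}\ge\tfrac1{16}. \tag{2.1}
$$

**Proof.** Choose $F,G\in\mathbf F$ with $H^2(F,G)\le1/n$ and $|T(F)-T(G)|\ge\frac89b_n$. Let $p,q$ be the densities of the sample under $F$ and $G$, and let $\pi=\int\min(p,q)$. Every value of $T_n$ misses either $T(F)$ or $T(G)$ by at least $\frac49b_n$, so the two error probabilities sum to at least $\pi$. By Cauchy–Schwarz,

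$$
\pi(2-\pi)=\int\min(p,q)\int\max(p,q)\ \ge\ \Big(\int\sqrt{pq}\Big)^2=\big(1-\tfrac12H^2(F,G)\big)^{2n}. \tag{2.2}
$$

The right side is at least $(1-\frac1{2n})^{2n}\ge\frac14$, so $\pi\ge\frac18$. $\square$

### 2.2. An Estimator derived from a Hyperplane

We use the Hahn–Banach theorem in a standard form, essentially that of Mazur and Orlicz (1953). In this section $N$ will be the norm itself.

**Lemma 2.2.** *Let $N$ be a continuous sublinear functional on a real normed space $Z$. Let $V\subset Z\times\mathbb R$ be nonempty and convex, with $r\le N(z)$ for all $(z,r)\in V$. Then there is a continuous linear functional $L\le N$ with $r\le L(z)$ for all $(z,r)\in V$.*

**Proof.** The set $U=\{(z,r):r>N(z)\}$ is open, convex and disjoint from $V$. The separation theorem (Rudin 1991, Theorem 3.4(a)) therefore gives a continuous linear $\Lambda$ and a number $\gamma$ with $\Lambda<\gamma$ on $U$ and $\Lambda\ge\gamma$ on $V$. Since $U$ is an open cone, we may take $\gamma=0$. Since $(0,1)\in U$, we may rescale so that $\Lambda(z,r)=L(z)-r$. This $L$ has both properties. $\square$

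**Theorem 2.3.** *Suppose that $T$ is linear on the convex class $\mathbf F$, and that $0<b_n<\infty$. There are a measurable function $\phi$ with $|\phi|\le1$ and a constant $c$ such that the estimator*

$$
T_n=c+3b_n\sum_{j=1}^n\phi(X_j)
$$

*satisfies*

$$
\sup_{F\in\mathbf F}E_F\exp\Big(\frac{|T_n-T(F)|}{3b_n}\Big)\le4. \tag{2.3}
$$

**Proof.** *Step 1: bound the increments of $T$ by a norm.* Let $F,G\in\mathbf F$, and put $s=1/(1+nH^2(F,G))$. By convexity of $H^2$, the mixture $(1-s)G+sF$ has squared distance at most $sH^2(F,G)\le1/n$ from $G$. Hence $s(T(F)-T(G))\le b_n$, that is,

$$
T(F)-T(G)\le b_n+nb_nH^2(F,G). \tag{2.4}
$$

Put $z=z_{F,G}=(f+g)+i(f-g)$. Since $|z|\le2(f+g)$, we have pointwise

$$
(f+g)(\sqrt f-\sqrt g)^2\ \le\ (f-g)^2\ =\ |z|^2-(f+g)^2\ \le\ 3(f+g)\,(|z|-f-g).
$$

Dividing by $f+g$ where it is positive, and integrating, gives $H^2(F,G)\le3(\|z\|_1-2)$. With $\lambda=3nb_n$, (2.4) now implies

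$$
r_{F,G}:=2+\frac{T(F)-T(G)-b_n}{\lambda}\ \le\ \|z_{F,G}\|_1. \tag{2.5}
$$

*Step 2: separate.* The pair $(z_{F,G},r_{F,G})$ is an affine function of $(F,G)$, so it ranges over a convex set. Apply Lemma 2.2 to the norm of complex $L_1(\mu)$, regarded as a real space. By $L_1$–$L_\infty$ duality, the resulting functional has the form

$$
L(z)=\int(\psi\operatorname{Re}z+\phi\operatorname{Im}z)\,d\mu
$$

for real measurable functions $\psi,\phi$ with $\psi^2+\phi^2\le1$. In particular $\psi\le1-\phi^2/2$, so $r_{F,G}\le L(z_{F,G})$ gives

$$
\frac{T(F)-T(G)-b_n}{\lambda}\ \le\ E_F\phi-E_G\phi-\tfrac12\big(E_F\phi^2+E_G\phi^2\big)\qquad\text{for all }F,G\in\mathbf F. \tag{2.6}
$$

*Step 3: read off variance and bias.* Setting $G=F$ in (2.6) gives

$$
E_F\phi^2\le\frac1{3n}. \tag{2.7}
$$

Dropping the squares from (2.6) shows that the values of $T(F)-\lambda E_F\phi$ lie in an interval of length $b_n$. Let $c$ be its midpoint. Then

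$$
|E_FT_n-T(F)|\le b_n/2. \tag{2.8}
$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $E_Fe^{\pm\phi}\le\exp(\pm E_F\phi+E_F\phi^2)$. By independence, (2.7) and (2.8),

$$
E_F\exp\Big(\pm\frac{T_n-T(F)}{3b_n}\Big)\le\exp\Big(\pm\frac{E_FT_n-T(F)}{3b_n}+nE_F\phi^2\Big)\le e^{1/6+1/3}<2.
$$

Adding the bounds for the two signs gives (2.3). $\square$

**Proof of the Corollary.** As $T$ is bounded, $b_n<\infty$. The lower bound follows from (2.1), because $l(\frac49b_n)\ge a^{-2}l(b_n)$.

For the upper bound, suppose first that $b_n=0$. Then (2.4), whose proof did not use $b_n>0$, shows that $T$ is constant, and it can be estimated without error.

Otherwise put $k=\log a/\log\frac32$. Iterating the growth condition gives $l(xb_n)\le a(1+x)^k\,l(b_n)$ for $x\ge0$. Take $x=|T_n-T(F)|/b_n$ and use (2.3). This gives (1.2) with

$$
C_a=4a\sup_{x\ge0}\,(1+x)^ke^{-x/3}.\qquad\square
$$

For squared error, (2.7) and (2.8) give directly $E_F(T_n-T(F))^2\le\frac{13}4b_n^2$.

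## 3. Separation and the Testing Bound

For probabilities $P$ and $Q$, let $\pi(P,Q)=\int\min(dP,dQ)$; this is the least sum of errors of a test between them. Let $\mathbf F_{\le t}$ and $\mathbf F_{\ge t}$ be the parts of $\mathbf F$ on which $T\le t$ and $T\ge t$. Define $\alpha_A(n,\Delta)$ as the supremum of $\pi(P,Q)$ over all $t$, all mixtures $P$ of products $F^n$ with $F\in\mathbf F_{\le t}$, and all mixtures $Q$ of products $G^n$ with $G\in\mathbf F_{\ge t+\Delta}$. The testing bound of [DL] is

$$
\Delta_A(n,\alpha)=\sup\{\Delta:\alpha_A(n,\Delta)\ge\alpha\}.
$$

Their Theorem 3.1 compares it with the modulus, as follows.

**Theorem 3.1.** *Suppose that $T$ is linear on the convex class $\mathbf F$. For each $\alpha_0\in(0,1)$ there is a $c_0>0$, depending only on $\alpha_0$, such that*

$$
b\Big(c_0\sqrt{\frac{|\log\alpha|}n}\Big)\ \le\ \Delta_A(n,\alpha)\ \le\ b\Big(\sqrt{\frac{2|\log\alpha|}n}\Big) \tag{3.1}
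$$

*whenever $0<\alpha\le\alpha_0$ and $|\log\alpha|<n$. If $\alpha_0\le\frac14$, the value $c_0=\frac12$ is allowed.*

The norm used in section 2 gives up a constant factor. To keep the constant $\sqrt2$ of [DL], we apply Lemma 2.2 to a sublinear functional which fits $H^2$ more closely. This yields the next lemma, a known inequality of Le Cam (1986, Chapter 16); see also Birgé (2013). We prove it in section 5.

**Lemma 3.2.** *Let $\mathbf P,\mathbf Q\subset\mathbf F$ be nonempty and convex, with $H(F,G)\ge\epsilon$ for all $F\in\mathbf P$ and $G\in\mathbf Q$. If $P$ and $Q$ are mixtures of $\{F^n:F\in\mathbf P\}$ and $\{G^n:G\in\mathbf Q\}$ respectively, then $\pi(P,Q)\le(1-\epsilon^2/2)^n$.*

**Proof of Theorem 3.1.** Put $\epsilon^2=2|\log\alpha|/n$, and let $\Delta>b(\epsilon)$. The sets $\mathbf F_{\le t}$ and $\mathbf F_{\ge t+\Delta}$ are convex, and by (1.1) they are at Hellinger distance at least $\epsilon$. Lemma 3.2 gives

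$$
\alpha_A(n,\Delta)\le(1-\epsilon^2/2)^n<e^{-n\epsilon^2/2}=\alpha,
$$

which proves the upper bound.

For the lower bound, choose $c_0\in(0,\frac12]$ so that $\alpha^{2c_0^2}\ge\alpha(2-\alpha)$ for all $\alpha\le\alpha_0$. For $\alpha\le\frac14$ every $c_0\le\frac12$ will do, because $\sqrt\alpha\ge2\alpha$. For $\frac14<\alpha\le\alpha_0$ it is enough that $4^{-2c_0^2}\ge\alpha_0(2-\alpha_0)$, which holds for small $c_0$.

Now let $H^2(F,G)\le c_0^2|\log\alpha|/n$, and put $\pi=\pi(F^n,G^n)$. Inequality (2.2) holds for any pair, and $1-x\ge e^{-2x}$ on $[0,\frac12]$. Therefore

$$
\pi(2-\pi)\ \ge\ e^{-2nH^2(F,G)}\ \ge\ \alpha^{2c_0^2}\ \ge\ \alpha(2-\alpha).
$$

So $\pi\ge\alpha$, and $\Delta_A(n,\alpha)\ge|T(F)-T(G)|$. Take the supremum over such pairs. $\square$

## 4. An undominated example

The proof of Theorem 2.3 needs the dominating measure in order to represent $L$ by functions. Some such hypothesis is necessary. The following adapts a familiar counterexample from testing; compare Example 1.3 of Larsson, Ramdas and Ruf (2026).

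Let $\mathbf F$ consist of all distributions on $[0,1]$, and let $T(F)$ be the total mass of the atoms of $F$. This functional is linear and bounded.

Write $T(F)=\sin^2\sigma$ and $T(G)=\sin^2\tau$, with $\sigma$ and $\tau$ between zero and a right angle. Apply Cauchy–Schwarz on the set of atoms of $F+G$, and again on its complement. This gives $1-\frac12H^2(F,G)\le\cos(\sigma-\tau)$. Also

$$
|T(F)-T(G)|=|\sin(\sigma+\tau)\sin(\sigma-\tau)|\le|\sin(\sigma-\tau)|.
$$

Both inequalities are equalities when $\sigma+\tau$ is a right angle and $F,G$ are mixtures of the uniform law and the point mass at 0. Hence $b(\epsilon)=\epsilon\sqrt{1-\epsilon^2/4}$ for $\epsilon\le\sqrt2$, which is Hölderian with exponent 1.

Now let $F$ be the empirical distribution of $m$ independent uniform points, so that $T(F)=1$. A sample of size $n$ from $F$ selects some point twice with probability at most $n^2/m$. Averaged over $F$, its law is therefore within $n^2/m$, in total variation, of the law of a uniform sample. For the uniform distribution, $T=0$. Letting $m\to\infty$, we find

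$$
\sup_{F\in\mathbf F}P_F\{|T_n-T(F)|\ge\tfrac12\}\ge\tfrac12
$$

for every $n$ and every estimator, although $b_n\le n^{-1/2}$.

## 5. Proof of Lemma 3.2

We truncate the formula $2\sqrt{xy}=\inf_{w>0}(x/w+wy)$, which also underlies Juditsky and Nemirovski (2009). Fix $M>1$, put $\theta=1-1/M$, and for real $x,y$ define

$$
h(x,y)=\max_{1/M\le w\le M}\{(1-1/w)x+(1-w)y\}.
$$

This function is symmetric and sublinear, and $|h(x,y)|\le M(|x|+|y|)$. We claim that

$$
\theta(\sqrt x-\sqrt y)^2\ \le\ h(x,y)\ \le\ (\sqrt x-\sqrt y)^2\qquad(x,y\ge0). \tag{5.1}
$$

The right inequality follows from $x/w+wy\ge2\sqrt{xy}$. For the left, by symmetry and continuity we may suppose $x\ge y>0$. Take $w=\min(M,\sqrt{x/y})$. Then $wy\le\sqrt{xy}$, so

$$
h(x,y)\ \ge\ (1-1/w)(x-wy)\ \ge\ (1-1/w)\sqrt x\,(\sqrt x-\sqrt y).
$$

Finally $(1-1/w)\sqrt x=\min(\theta\sqrt x,\sqrt x-\sqrt y)\ge\theta(\sqrt x-\sqrt y)$, which proves (5.1).

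Apply Lemma 2.2 on the real space $L_1(\mu)\times L_1(\mu)$, with

$$
N(f,g)=\int h(f,g)\,d\mu,\qquad V=\{((f,g),\theta\epsilon^2):F\in\mathbf P,\ G\in\mathbf Q\}.
$$

Its hypothesis holds by the left side of (5.1). Write the resulting functional as $L(f,g)=\int[(1-u)f+(1-v)g]\,d\mu$, with $u$ and $v$ bounded and measurable. Put $A=\sup_{\mathbf P}E_Fu$ and $B=\sup_{\mathbf Q}E_Gv$. Since $L(f,g)\ge\theta\epsilon^2$ for all $F\in\mathbf P$ and $G\in\mathbf Q$,

$$
A+B\le2-\theta\epsilon^2. \tag{5.2}
$$

Next apply $L\le N$ to the pairs $(x1_S,y1_S)$, where $\mu(S)<\infty$ and $x,y$ are positive rationals. By the right side of (5.1), outside a single null set we have $ux+vy\ge2\sqrt{xy}$ for all such $x,y$. By continuity this extends to all $x,y\ge0$. Thus $u,v\ge0$, and taking the infimum over $xy=1$ gives $uv\ge1$. Redefine $u=v=1$ on the null set.

Let $p,q$ be the densities of $P,Q$, and put $u_n=\prod_ju(X_j)$ and $v_n=\prod_jv(X_j)$. Then $u_nv_n\ge1$. The bounds $E_Pu_n\le A^n$ and $E_Qv_n\le B^n$ hold for product measures, and hence for their mixtures. By Cauchy–Schwarz and (5.2),

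$$
\pi(P,Q)\ \le\ \int\sqrt{pu_n\cdot qv_n}\ \le\ (AB)^{n/2}\ \le\ \Big(\frac{A+B}2\Big)^n\ \le\ \Big(1-\frac{\theta\epsilon^2}2\Big)^n.
$$

Let $M\to\infty$. $\square$
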